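# Skeletonized Interpolation with Random Pivots: Convergence and a Runge Phenomenon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel matrices are often compressed from $r$ rows and $r$ columns, and much effort goes into selecting them. This paper studies what happens without any selection. The row points and the column points are drawn independently and uniformly, and the ill-conditioned matrix where they cross is inverted exactly, with no oversampling or regularization. If the kernel is analytic in a large enough neighborhood of the domain, we prove almost sure uniform convergence in any dimension, at a rate that approaches that of the SVD as the neighborhood grows. For every analytic kernel, the geometric mean of the error converges. We also show that both the large neighborhood and the randomness are needed. Random pivots can diverge for a kernel analytic in a bidisc of any radius below 8, and every prescribed sequence of pivots diverges for some entire kernel.

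## 1. Introduction

We consider the approximation of a kernel $\mathcal K$ on $I\times I$, with $I=[-1,1]^d$, from two sets of $r$ pivots $\widehat X=\{x_1,\dots,x_r\}$ and $\widehat Y=\{y_1,\dots,y_r\}$. Its error is

$$E_r(x,y)=\mathcal K(x,y)-\mathcal K(x,\widehat Y)\,\mathcal K(\widehat X,\widehat Y)^{-1}\,\mathcal K(\widehat X,y). \tag{1}$$

We call $\mathcal K(\widehat X,\widehat Y)$ the *core*. A typical kernel is $\|x-y\|_2^{-1}$ between two separated boxes, each mapped to $I$.

In the Skeletonized Interpolation of Cambier and Darve [1], the pivots come from two rank-revealing QR factorizations on Chebyshev grids. Section 5.2 of that paper uses as a baseline "Random CUR", which is (1) with uniformly random pivots. It comes with no guarantee, and its error is reported to become more erratic as the boxes approach. This raises a question. *Does the baseline converge, how fast, and does the separation decide whether it does?*

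### 1.1 Notation

Let $\mu$ be the uniform probability measure on $I$. Let $\Omega_\rho\subset\mathbb C^d$ be the product of $d$ open Bernstein ellipses of parameter $\rho>1$. In Section 2, $\mathcal K$ is real on $I\times I$, holomorphic on $\Omega_\rho\times\Omega_\rho$, bounded there by 1, and of infinite rank. All minors of a randomly sampled kernel matrix are then almost surely nonzero.

| Symbol | Meaning |
|---|---|
| $\tau_k$ | $L^2(\mu\otimes\mu)$ error of the rank-$k$ truncated SVD of $\mathcal K$ |
| $\Vert f\Vert_Z$ | supremum norm of $f$ on $Z$ |
| $\rho_0,\ U,\ \eta$ | $\min(\rho,e),\ \ \Omega_{\rho_0},\ \ \log\rho_0/\log\rho$ |
| $\nu(f)$ | growth index $\log(\Vert f\Vert_U/\Vert f\Vert_I)$ |
| $n,\ A,\ \kappa$ | $r+1,\ \ 64d+32,\ \ 1/(32d(d+1))$ |
| $h,\ \epsilon,\ \delta$ | $n^{-A},\ \ n^{-2},\ \ n^{-1/(4d+4)}$ |
| $B(x)$ | closed polydisc of radius $h$ centered at $x$ |
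| $u^h(x)$ | supremum of $u$ on $B(x)$ |

Constants $C,c>0$ depend only on $d$ and $\rho_0$, so only on $d$ when $\rho\ge e$. We always take $n$ larger than a number depending on $d$ and $\rho$. Truncating a Chebyshev series gives $\tau_k\le C\exp(-ck^{1/d})$.

### 1.2 Previous work

Guarantees for (1) normally rely on a search for pivots. Maximal-volume pivots are nearly optimal [2]. Greedy pivoting was analyzed in [3, 4, 5], with factors exponential in $r$. Gilles [6] recently bounded the best of the first $r$ errors of complete pivoting by the geometric mean of the first $r$ singular values. Divan and Gilles [7] obtained a similar bound for pivots sampled from the squared entries of the residual.

The closest result on uniform sampling is that of Chiu and Demanet [8]. It assumes incoherent factors, oversamples by a logarithmic factor, and discards the small singular values of the core. Their experiments show that the error can blow up without this last step. For square interpolation by analytic functions at random points, almost sure solvability is known [9], but it gives no error bound. In the Nyström method, where the kernel is positive definite and $\widehat X=\widehat Y$, formula (1) is an orthogonal projection. That structure is absent here.

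There is an analogy with Padé approximation, where a nearly singular system creates spurious poles. Padé approximants of entire functions converge in capacity [10] but may diverge pointwise [11].

### 1.3 Contribution

#### 1.3.1 Overview of the results

1. If $\rho$ exceeds a constant depending only on $d$, then for $0<p<1$, with high probability,
$$\|E_r\|_{I\times I}\le \tau_{\lceil(1-p)r\rceil}^{\ \theta},\qquad \theta=1-O\!\left(\frac{\log(2/p)}{\log\rho}\right)$$
(Theorem 7). For the kernel $\|x-y\|_2^{-1}$, one can take $\rho$ proportional to the distance between well-separated unit boxes.
2. For every $\rho>1$, the geometric mean of $|E_r|$ over $I\times I$ is essentially bounded by the geometric mean of $\tau_0,\dots,\tau_r$ (Theorem 9).
3. The first result fails for some kernels with $\rho$ as large as $15.9$ (Theorem 10). It fails for deterministic pivots however large $\rho$ is (Proposition 11).

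#### 1.3.2 Distinguishing features

The pivots are chosen without evaluating the kernel, and no assumption is made on its singular functions. The bound concerns the $r$-th approximation itself, in the uniform norm, and is relative to the singular values of the given kernel.

Suppose for instance that $\log(1/\tau_k)$ is asymptotic to a multiple of $k^b$. The geometric-mean bounds of [6, 7] then give an error $\tau_r^{1/(1+b)+o(1)}$. Taking $p=1/\log\rho$, Theorem 7 gives the exponent $1-O(\log\log\rho/\log\rho)$.

All results are in exact arithmetic. The threshold on $\rho$ is not optimized, so for the closely spaced squares of [1] we claim only Theorem 9.

#### 1.3.3 Organization of the paper

Section 2 states the algorithm and proves convergence. Section 3 gives the divergent examples. The more technical proofs are in the appendix.

## 2. Random Skeletonized Interpolation

### 2.1 The algorithm

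1. Draw $x_1,\dots,x_r,y_1,\dots,y_r$ independently from $\mu$.
2. Return $\mathcal K(x,\widehat Y)\,\mathcal K(\widehat X,\widehat Y)^{-1}\,\mathcal K(\widehat X,y)$.

### 2.2 Theoretical convergence

#### 2.2.1 Overview

We add a random test point $(x_0,y_0)$ and invert the enlarged kernel matrix. The error at the test point is the reciprocal of one entry of this inverse, so we must show that this entry is large. There are three steps.

1. Moving one random point slightly does not increase the relevant determinants by much. It follows that, after a diagonal scaling, our entry nearly dominates all the others. In other words, random pivots nearly maximize the volume, in the sense of [2], for *some* weights.
2. The weights cannot vary too much. Otherwise a large space of Lagrange functions would grow quickly in the complex domain, which the singular values forbid.
3. We discard the smallest weights and compare with the singular values.

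#### 2.2.2 Interpolation-related results

In this section, $f\not\equiv0$ is bounded and holomorphic on $U$. By Hadamard's three-circles theorem, $\log\|f\|_{\Omega_\rho}$ is convex in $\log\rho$. Hence, if $f$ extends to $\Omega_\rho$,

$$\nu(f)\le\eta\,\log\big(\|f\|_{\Omega_\rho}/\|f\|_I\big). \tag{2}$$

The first lemma is a Remez inequality of a known type [12].

**Lemma 1.** *If $Z\subset I$ and $\mu(Z)\ge t>0$, then*
$$\log\|f\|_I\le\log\|f\|_Z+C(1-t)^{1/(4d)}\log(2/t)\,\nu(f).$$

The second is in the spirit of Nevanlinna's lemma on the logarithmic derivative.

**Lemma 2.** *If $u\le0$ is plurisubharmonic on $U$ and $u\not\equiv-\infty$, then*
$$\mu\{x:\ u^h(x)>(1-\epsilon)u(x)\}\le Ch^{1/4}/\epsilon .$$

The third says that tiny neighborhoods of random points control all holomorphic functions at once, whatever their growth.

**Lemma 3.** *Let $x_0,\dots,x_r$ be independent with law $\mu$. With probability at least $1-e^{-\sqrt n}$, for every $f$ and every set $J$ of $j\ge1$ indices,*

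$$\log\|f\|_I\le\max_{i\in J}\log\|f\|_{B(x_i)}+C\Big(\frac{n+1-j}{n}\Big)^{2\kappa}\log\Big(\frac{2n}{j}\Big)\,\nu(f), \tag{3}$$

$$\int\log|f|\,d\mu\le\frac1n\sum_{i=0}^r\log\|f\|_{B(x_i)}+C\delta\log n\ \nu(f). \tag{4}$$

#### 2.2.3 Skeletonization results

Draw $(x_0,y_0)$ from $\mu\otimes\mu$, independently of the pivots, and set

$$M=\tfrac1n\big[\mathcal K(x_i,y_j)\big]_{i,j=0}^r,\qquad D=\det M,\qquad N=M^{-1}.$$

We have $\|M\|_2\le1$, so every minor of $M$ has modulus at most 1. This remains true when the points move in $\Omega_\rho$. Let $e^{L_1}\ge\dots\ge e^{L_n}\ge1$ be the singular values of $N$. Then

$$E_r(x_0,y_0)=n/N_{00},\qquad |D|^{-1}\le e^{nL_1}. \tag{5}$$

Define the Lagrange functions and the weights

$$S_i(x)=\frac1n\sum_j\mathcal K(x,y_j)N_{ji},\qquad S'_j(y)=\frac1n\sum_iN_{ji}\mathcal K(x_i,y),$$

$$\alpha_i=\|S_0\|_{B(x_i)},\qquad \beta_j=\|S'_0\|_{B(y_j)}.$$

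We have $S_i(x_l)=\delta_{il}$, and replacing $x_i$ by $z$ multiplies $D$ by $S_i(z)$. If $f=\sum c_iS_i$ with $\|c\|_2=1$, then $\|f\|_I\ge n^{-1/2}$ and $\|f\|_{\Omega_\rho}\le n^{-1/2}\|Nc\|_2$. By (2),

$$\nu(f)\le\eta\log\|Nc\|_2 . \tag{6}$$

Call the $2n$ points *good* if the following conditions hold, together with those obtained by exchanging the roles of $x$ and $y$.

- **(G1)** The inequality $u^h(x_i)\le(1-\epsilon)u(x_i)$ holds for each of the following functions $u$ of $x_i$ alone: $\log|D|$, for every $i$; and $\log|DN_{j0}|$ and $\log(|D|\alpha_l)$, for every $i\ge1$, every $j$ and every $l\ne i$.
- **(G2)** The conclusions of Lemma 3 hold.
- **(G3)** $L_k\ge\log(1/\tau_{n-k})-A\log n$ for $1\le k\le n$.

**Lemma 4.** *With probability at least $1-r^{-2}$ over the pivots, the set $\mathcal G$ of test points $(x_0,y_0)$ that give a good configuration has measure at least $1-n^{-16d}$.*

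*Proof.* The quantity $DN_{j0}$ is a cofactor of $M$. The quantity $|D|\alpha_l$ is the maximum, over $w\in B(x_l)$, of $|D|$ with $x_0$ replaced by $w$. So the $O(n^2)$ functions in (G1) are nonpositive and plurisubharmonic, and almost surely not identically $-\infty$. Conditioning on the other points and applying Lemma 2, (G1) fails with probability at most $Cn^{4-A/4}$.

Sampling the rank-$m$ truncated SVD gives a matrix of rank at most $m$ whose expected squared Frobenius distance to $M$ is $\tau_m^2$. By Markov's inequality, (G3) fails with probability at most $n^{1-2A}$.

With Lemma 3, the total failure probability is at most $Cn^{-16d-4}$. Fubini's theorem and Markov's inequality conclude. ∎

The next lemma is the key step.

**Lemma 5.** *For a good configuration, for all $i,j$ and all $l\neq i$,*

$$\alpha_i\beta_j|N_{ji}|\le4e^{5L_1/n}\,|N_{00}|^{1-2\epsilon}, \tag{7}$$

$$\|S_i\|_{B(x_l)}\le2e^{2L_1/n}\,\alpha_l/\alpha_i. \tag{8}$$

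*Proof.* Condition (G1) for $D$ gives $\|S_i\|_{B(x_i)}\le|D|^{-\epsilon}$, and $|D|^{-\epsilon}\le e^{L_1/n}$ by (5).

Let $i\ge1$. Replacing $x_i$ by $z$ is a rank-one update of $M$, and the Sherman–Morrison formula gives

$$DN_{ji}\,S_0(z)=DN_{j0}\,S_i(z)-(DN_{j0})\big|_{x_i\to z}. \tag{9}$$

Write $c_{ji}=|DN_{ji}|\le1$. Taking the supremum over $z\in B(x_i)$ and using (G1),

$$\alpha_ic_{ji}\le2|D|^{-\epsilon}c_{j0}^{1-\epsilon}.$$

This also holds for $i=0$, since $\alpha_0\le|D|^{-\epsilon}$. By symmetry, $\beta_jc_{j0}\le2|D|^{-\epsilon}c_{00}^{1-\epsilon}$. Since $\beta_j\le\|N\|_2\le|D|^{-1}$,

$$\alpha_i\beta_jc_{ji}\le2|D|^{-\epsilon}\beta_j^{\epsilon}\,(\beta_jc_{j0})^{1-\epsilon}\le4|D|^{-3\epsilon}c_{00}^{1-2\epsilon}.$$

Dividing by $|D|$ gives (7).

For (8), multiply (9) by $\mathcal K(w,y_j)/n$ and sum over $j$:

$$DS_i(w)S_0(z)=DS_0(w)S_i(z)-(DS_0(w))\big|_{x_i\to z}.$$

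Take suprema over $w\in B(x_l)$ and $z\in B(x_i)$. By (G1),

$$\alpha_i\|S_i\|_{B(x_l)}\le|D|^{-\epsilon}(\alpha_l+\alpha_l^{1-\epsilon}).$$

Since $\|S_0\|_I\ge1$, inequality (3) with $J=\{l\}$ and (6) give $\log(1/\alpha_l)\le CL_1\log n$. Hence $\alpha_l^{-\epsilon}\le e^{L_1/n}$, which proves (8) for $i\geq1$. For $i=0$, (8) follows from $\alpha_0\le|D|^{-\epsilon}$. ∎

To control the weights, set

$$\Phi=\max_{1\le k\le n}(k/n)^\kappa L_k,\qquad \Delta=\log(2n)+2L_1/n.$$

We have $L_1\le n^\kappa\Phi$. For a good configuration, (G3) with $k=\lceil n/2\rceil$ gives $\Phi\ge cn^{1/d}$. Therefore, for large $n$,

$$\Delta\log n\le\eta\Phi. \tag{10}$$

**Lemma 6.** *For a good configuration and every $1\le k\le n$,*

$$(1-2\epsilon)\log|N_{00}|\ge L_k-C\eta\,\Phi\log(4n/k). \tag{11}$$

*Proof.* Sort the numbers $\log\alpha_i$ as $a_1\ge\dots\ge a_n$. Then $a_1\ge\log\alpha_0\ge0$.

Let $k<m$. By the Courant–Fischer theorem, some unit vector $c$ supported on the indices of the $k$ largest weights satisfies $\|Nc\|_2\le e^{L_k}$. Let $f=\sum c_iS_i$. By (8),
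$$|f|\le2\sqrt n\,e^{2L_1/n}e^{a_m-a_k}$$
on the polydiscs belonging to the $n+1-m$ smallest weights. Also $\|f\|_I\ge n^{-1/2}$, and $\nu(f)\le\eta L_k$ by (6). Thus (3) gives

$$a_k-a_m\le\Delta+C\eta\Big(\frac mn\Big)^{2\kappa}\log\Big(\frac{2n}{n+1-m}\Big)L_k. \tag{12}$$

Let $m_0$ be the power of two in $(n/4,n/2]$. For $k=1,2,4,\dots,m_0/2$ and $m=2k$, the right side of (12) is at most $\Delta+C\eta(k/n)^\kappa\Phi$. Summing and using (10) gives $a_{m_0}\ge-C\eta\Phi$.

If $n-j>m_0$, apply (12) once more with $k=m_0$ and $m=n-j$. In all cases,

$$a_{n-j}\ge-C\eta\Phi\log\frac{2n}{j+1},\qquad 0\le j<n.$$

The same bound holds for the weights $\beta$.

Now fix $k$ and let $j=\lfloor(k-1)/2\rfloor$, so that $j+1\ge k/2$. Delete from $N$ the $j$ columns with the smallest $\alpha$ and the $j$ rows with the smallest $\beta$. By interlacing, the remaining matrix has norm at least $e^{L_{2j+1}}\ge e^{L_k}$. It therefore has an entry of modulus at least $e^{L_k}/n$. Apply (7) to this entry and use (10). ∎

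#### 2.2.4 Convergence of Random Skeletonized Interpolation

**Theorem 7 (Uniform convergence).** *For each $d$ there is a constant $C_d$ with the following property. If $\log\rho\ge C_d$ and $r\ge r_0(d,\rho)$, then with probability at least $1-r^{-2}$, simultaneously for all $0\le q\le r$,*

$$\|E_r\|_{I\times I}\le\tau_{r-q}^{\ \theta},\qquad \theta=\left(1+\frac{C_d}{\log\rho}\,\log\frac{4(r+1)}{q+1}\right)^{-1}.$$

*In particular, $E_r\to0$ uniformly, almost surely.*

*Proof.* Take $\rho\ge e$, so that $\eta=1/\log\rho$, and fix pivots as in Lemma 4. As a function of the test point, $D$ is a constant multiple of $E_r$ and is bounded by 1 on $U\times U$. Hence, at every test point,

$$\nu(E_r)\le\log(1/|D|)\le nL_1, \tag{13}$$

where the index is taken in $2d$ variables.

Choose $(x_0,y_0)\in\mathcal G$ with $|E_r(x_0,y_0)|\ge\frac12\|E_r\|_{\mathcal G}$, and let $\Lambda=-\log\|E_r\|_{I\times I}$. Lemma 1 in dimension $2d$ gives $-\Lambda\le\log\|E_r\|_{\mathcal G}+Cn^{-2}\nu(E_r)$. With (5) and (13), this implies $\log|N_{00}|\le\Lambda+C\Delta$. By (10) and (11), there is a constant $C_1$ such that

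$$(1-2\epsilon)\Lambda\ge L_k+A\log n-C_1\eta\,\Phi\log(4n/k),\qquad1\le k\le n. \tag{14}$$

Choose $C_2$ with $\log(4s)\le C_2s^\kappa$ for all $s\ge1$, and assume $C_1C_2\eta\le\frac12$. At an index $k$ attaining the maximum in $\Phi$, we have $L_k=\Phi\,(n/k)^\kappa$. The right side of (14) is then at least $L_k/2\ge\Phi/2$. So $\Lambda>0$ and $\Phi\le2\Lambda$.

Insert this in (14), for arbitrary $k$, and use (G3):

$$\big(1+2C_1\eta\log(4n/k)\big)\Lambda\ge\log(1/\tau_{n-k}).$$

Taking $k=q+1$ gives the bound. The last claim follows from $q=\lfloor r/2\rfloor$ and the Borel–Cantelli lemma. ∎

**Corollary 8.** *Let $\mathcal K$ be entire and of infinite rank, with $\log(1/\tau_r)$ regularly varying in $r$. Then almost surely $\|E_r\|_{I\times I}=\tau_r^{1+o(1)}$.*

*Proof.* Normalize $\mathcal K$ on $\Omega_\rho\times\Omega_\rho$ and apply Theorem 7 with $q=\lfloor pr\rfloor$. Let $r\to\infty$, then $\rho\to\infty$, then $p\to0$. The lower bound $\|E_r\|_{I\times I}\ge\tau_r$ holds for any approximation of rank $r$. ∎

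Without a condition on $\rho$, a weaker form of convergence remains.

**Theorem 9 (Convergence in geometric mean).** *For every $\rho>1$ and $r\ge r_0(d,\rho)$, with probability at least $1-r^{-2}$,*

$$\iint\log|E_r|\,d\mu\,d\mu\le\frac{1-o(1)}{r+1}\sum_{k=0}^r\log\tau_k ,$$

*where the $o(1)$ depends only on $r$, $d$ and $\rho$.*

## 3. Divergence

### 3.1 The need for a large domain of analyticity

For a function analytic in a disc of radius greater than 3, polynomial interpolation converges on $[-1,1]$ for every choice of nodes. Formula (1) needs more.

**Theorem 10 (Runge phenomenon).** *Let $d=1$ and $1<R<8$. There exist $\zeta>0$, ranks $r_l\to\infty$, and a real kernel of infinite rank, bounded and holomorphic on $\{|x|<R,\ |y|<R\}$, with the following property. Almost surely,*
$$|E_{r_l}(x,y)|\to\infty\quad\text{for almost every }(x,y)\in[1-\zeta,1]^2.$$

These bidiscs cover every $\rho<8+\sqrt{63}\approx15.94$. So the condition on $\rho$ in Theorem 7 cannot be dropped, and Theorem 9 cannot be improved to convergence in measure.

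The kernel is built from terms that pair a function concentrated near $x=1$ with a low-degree polynomial in $y$, and conversely. Half of the pivots fall where that function is negligible, and this makes the core nearly singular.

### 3.2 The need for randomness

The following is an analogue of Wallin's example [11].

**Proposition 11.** *For each $r$, prescribe sets $\widehat X_r,\widehat Y_r\subset I$ of $r$ distinct points each. There is an entire kernel for which all the cores are invertible and $\limsup_r\|E_r\|_{I\times I}=\infty$.*

*Proof.* Work in the Fréchet space of entire kernels that are real on $I\times I$. By polynomial interpolation, any small change of a fixed sample matrix is produced by a small change of the kernel. So invertibility of the $r$-th core is an open and dense condition.

Let $O_l$ be the open set of kernels for which, for some $r\ge l$, the core is invertible and $\|E_r\|_{I\times I}>l$. By Baire's theorem, it suffices to show that $O_l$ is dense.

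Take a polynomial kernel, an $r\ge l$ larger than its rank, and new points $x_0,y_0$. The core annihilates some vector $v\ne0$. The $(r+1)\times(r+1)$ matrices whose core annihilates $v$ form a linear space. This space contains invertible matrices, so they are dense in it. Arbitrarily close to such a matrix, there are matrices with an invertible core and an arbitrarily large Schur complement. That Schur complement is $E_r(x_0,y_0)$. ∎

## 4. Conclusion

For analytic kernels on sufficiently separated domains, and in exact arithmetic, uniformly random pivots give nearly the exponent of the SVD with no search, oversampling or regularization. For general analytic kernels, the error converges in geometric mean but can diverge on a set of positive measure.

We have not determined the critical size of the domain of analyticity, even for $d=1$. We also do not know whether the kernel $\|x-y\|_2^{-1}$ exhibits divergence between nearby squares.

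## Appendix A. Proofs

### Proof of Lemma 1

We may assume $t<1$. Let $|f|$ attain its maximum on $I$ at $x^*$, and put $s=(1-t)^{1/d}$ and $\nu=\nu(f)$. Polar coordinates around $x^*$ give a segment in $I$, starting at $x^*$, on which the complement of $Z$ has relative length at most $s$.

Parametrize this segment affinely by $[-1,1]$. The parametrization maps the Bernstein ellipse of parameter $\rho_0$ into $U$, so $f$ restricts to a holomorphic function $F$ on that ellipse. Write

$$\log(\|f\|_U/|F|)=\sum_\xi g(\cdot,\xi)+H.$$

Here $g$ is the Green function of the ellipse, and $\xi$ runs over the zeros of $F$ in the closed ellipse of parameter $\sqrt{\rho_0}$. The function $H$ is nonnegative, and harmonic inside the smaller ellipse.

At $x^*$ the left side equals $\nu$, and each Green function is at least $c$. So there are $m\le C\nu$ such zeros. By Harnack's inequality, $H$ is $C\nu$-Lipschitz on $[-1,1]$. The functions $g(\cdot,\xi)+\log|\cdot-\xi|$ are uniformly Lipschitz there. Hence $\log|F|=\log|P|+H_1$ on $[-1,1]$, where $P$ is a polynomial of degree $m$ and $H_1$ is $C\nu$-Lipschitz.

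Consider the subinterval of relative length $\sqrt s$ starting at $x^*$. On it, $H_1$ varies by at most $C\nu\sqrt s$, and the complement of $Z$ has relative length at most $\sqrt s$. The classical Remez inequality bounds $|P(x^*)|$ by the supremum of $|P|$ on that part of $Z$, times

$$T_m\Big(\frac{1+\sqrt s}{1-\sqrt s}\Big)\le\exp\big(2m\operatorname{artanh}s^{1/4}\big),$$

where $T_m$ is the Chebyshev polynomial. Finally, $\sqrt s\le\operatorname{artanh}s^{1/4}\le C(1-t)^{1/(4d)}\log(2/t)$. ∎

### Proof of Lemma 2

Let $b=\log\rho_0$ and $v(\theta)=u(\cos\theta_1,\dots,\cos\theta_d)$ for $\|\operatorname{Im}\theta\|_\infty<b$. Let $\psi(t)$ be the mean of $v(\theta+it)$ over $\theta\in[0,2\pi]^d$. This function is finite, convex and nonpositive, so

$$\psi(t)\le(1-\|t\|_\infty/b)\,\psi(0).$$

Apply the Poisson inequality in each variable on the cylinder $|\operatorname{Im}\theta_j|\le b/2$, keeping only the upper boundary. For real $\theta$ this gives $v(\theta)\le c\,\psi(b/2,\dots,b/2)\le\frac c2\psi(0)$. Hence

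$$|\psi(0)|\le C|u(x)|\qquad\text{for all }x\in I. \tag{15}$$

The set $B(\cos\theta)$ lies in the image of the polydisc of radius $h_1=C\sqrt h$ around $\theta$. Let $H=\sqrt{h_1}$. Since $v\le0$, the Poisson inequality on the polydisc of radius $H$ gives

$$u^h(\cos\theta)\le\Big(\frac{1-H}{1+H}\Big)^d\operatorname*{mean}_{|\xi_1|=\dots=|\xi_d|=H}v(\theta+\xi).$$

The mean over $\theta$ of the right side is at most $(1-CH)\psi(0)$. Since $\mu$ is bounded by a multiple of the arcsine measure,

$$\int(u^h-u)\,d\mu\le Ch^{1/4}|\psi(0)|.$$

Markov's inequality and (15) conclude. ∎

### Proof of Lemma 3

We may assume that $f$ is not constant. Let $w=\nu(f)^{-1}\log(|f|/\|f\|_U)$, so that $w\le0$ and $\max_Iw=-1$. Lemma 1 with $Z=B(x)\cap I$ gives

$$w^h\ge-C_0\log n\quad\text{on }I. \tag{16}$$

Put $k=\delta^{-2}$. Let $(g_j)$ be an orthonormal basis of the holomorphic functions in $L^2(U,e^{-2kw})$, and define $\Psi(z)=\sum_jg_j(z)\overline{g_j(\bar z)}$. Demailly's approximation theorem [13, Proposition 3.1] gives, with $C$ independent of $w$ and $k$,

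$$C^{-1}e^{2kw(x)}\le\Psi(x)=\sum_j|g_j(x)|^2\le Ch^{-2d}e^{2kw^h(x)},\qquad x\in I.$$

Since $w\le0$, the mean value inequality gives $\sum|g_j|^2\le C$ on $\Omega_{\sqrt{\rho_0}}$. So the holomorphic function $\Psi$ is bounded by $C$ there. Truncating its Chebyshev series gives a real polynomial $P$, of degree at most $Ck\log n$ in each variable, with $|\Psi-P|\le n^{-2kC_0}$ on $I$. For $t\ge-C_0\log n$, we obtain the following inclusions of subsets of $I$:

$$\{w^h\le t\}\subset\{P\le2Ch^{-2d}e^{2kt}\}\subset\{w\le t+C'k^{-1}\log n\}\subset\{w\le t+\delta\}.$$

The polynomials of that degree form a fixed space of dimension $V\le\sqrt n$. Their sublevel sets have Vapnik–Chervonenkis dimension at most $V$. By [14, Theorems 12.5 and 13.9], the empirical measure of the $x_i$ is within $\delta$ of $\mu$ on all these sets, except with probability

$$8(n+1)^Ve^{-n\delta^2/32}\le e^{-\sqrt n}.$$

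Outside that event, for every $f$ and every $t$,

$$\tfrac1n\#\{i:\ w^h(x_i)\le t\}\le\mu\{w\le t+\delta\}+\delta. \tag{17}$$

For $t<-C_0\log n$, the left side vanishes by (16). Integrating (17) over $-C_0\log n\le t\le0$ gives (4).

For (3), first let $j\ge2\delta n$ and $t=\max_{i\in J}w^h(x_i)$. By (17), the set $Z=\{w\le t+\delta\}$ satisfies

$$\mu(Z)\ge\frac j{2n},\qquad 1-\mu(Z)\le\frac{n-j}n+\delta\le2\Big(\frac{n+1-j}{n}\Big)^{1/(4d+4)}.$$

Lemma 1 now gives (3), since $\delta\le((n+1-j)/n)^{2\kappa}$. If $j<2\delta n$, then $\log(2n/j)\ge c\log n$, and (3) follows from (16). ∎

### Proof of Theorem 9

Fix pivots as in Lemma 4. Let $u=\log|E_r|$. Let $u_1(x)$, $u_2(y)$ and $\bar u$ be its means over $y$, over $x$, and over both. Take $(x_0,y_0)\in\mathcal G$, and write $u_0=u(x_0,y_0)$ and $\bar L=\frac1n\sum_kL_k$.

Bound the determinant of the matrix $(\beta_jN_{ji}\alpha_i)$ using (7). With (5), this gives

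$$\bar L+\frac1n\sum_i\log\alpha_i+\frac1n\sum_j\log\beta_j\le C\Delta-(1-2\epsilon)u_0 .$$

We have $S_0(x)=E_r(x,y_0)/E_r(x_0,y_0)$, and $\nu(S_0)\le L_1$ by (6). The analogous facts hold for $S_0'$. Hence (4) gives

$$u_1(x_0)+u_2(y_0)-(1+2\epsilon)u_0\le-\bar L+C\log n+C\delta L_1\log n. \tag{18}$$

Next we bound $L_1$. Since $L_k\le n\bar L/k$, we have $\Phi\le t^\kappa L_1+\bar L/t$ for any $t\in(0,1)$. Take $t=(\log n)^{-2/\kappa}$ and use (11) with $k=1$. Since $\bar L\ge cn^{1/d}$ by (G3), we obtain

$$L_1\le2|u_0|+(\log n)^C\bar L. \tag{19}$$

More precisely, the first term on the right can be replaced by $-2(1-2\epsilon)u_0$, and we use (19) in that form.

We now average over $\mathcal G$, writing $\langle\cdot\rangle$ for this average. By Lemma 1 in dimension $2d$, the nonnegative function $\log\|E_r\|_{I\times I}-u$ has exponential tails at scale $\nu(E_r)$. So $u-\bar u$, $u_1-\bar u$ and $u_2-\bar u$ have $L^2$ norm at most $C\nu(E_r)$. By the Cauchy–Schwarz inequality and (13), the averages $\langle u\rangle$, $\langle u_1\rangle$ and $\langle u_2\rangle$ are within $Cn^{1-8d}\langle L_1\rangle$ of $\bar u$. Thus (18) and (19) become

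$$(1-2\epsilon)\bar u\le-\langle\bar L\rangle+C\log n+C\delta\log n\,\langle L_1\rangle,\qquad \langle L_1\rangle\le3|\bar u|+(\log n)^C\langle\bar L\rangle .$$

Since $\delta$ is a negative power of $n$, it follows that $\bar u\le-(1-o(1))\langle\bar L\rangle$. Finally, (G3) gives $\bar L\ge\frac1n\sum_{k=0}^r\log(1/\tau_k)-A\log n$ on $\mathcal G$, and the last term is negligible. ∎

### Proof of Theorem 10

Put

$$\lambda(x)=\frac{2x+1+\zeta}{1-\zeta},\qquad\phi_m=T_m\circ\lambda,\qquad g=\operatorname{arccosh}\lambda\ \text{ on }[-\zeta,\infty).$$

Then $|\phi_m|\le1$ on $[-1,-\zeta]$, and $\phi_m=\cosh(mg)$ on $[-\zeta,\infty)$. The zeros of $\phi_m$ are negative, so $|\phi_m(z)|\le e^{mg(R)}$ for $|z|\le R$. Since $\operatorname{arccosh}(2R+1)<\operatorname{arccosh}17=2\operatorname{arccosh}3$, we can fix $\zeta<1/2$ and $b$ such that

$$g(R)<b<2g(1-\zeta)-g(\zeta).$$

Let $\mathcal A$ be the closure of the real polynomials in the supremum norm on the bidisc. Draw $(x_0,y_0)$ uniformly from $[1-\zeta,1]^2$. Let $O_l\subset\mathcal A$ consist of the kernels for which, for some $r\ge l$, the event

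$$\{\text{the core is invertible and }|E_r(x_0,y_0)|>l\}$$

has probability greater than $1-2^{-l}$. By Fatou's lemma, $O_l$ is open. If every $O_l$ is dense, Baire's theorem gives a kernel in all of them. It has infinite rank, and the Borel–Cantelli lemma and Fubini's theorem give the result.

It remains to prove density. Kernels $\mathcal K_0=\sum_{i,j<k_0}(W_0)_{ij}x^iy^j$ with $W_0$ invertible are dense in $\mathcal A$. Fix one, and let $r=k_0+2k-1$ and

$$\mathcal K_m=\mathcal K_0+e^{-bm}\sum_{j<k}\Big(\phi_m(x)\,x^j\,y^{k_0+j}+x^{k_0+j}\,\phi_m(y)\,y^j\Big).$$

For fixed $k$, we have $\mathcal K_m\to\mathcal K_0$ in $\mathcal A$ as $m\to\infty$. Use the $r+1$ basis functions $x^j$ for $j<k_0+k$ and $\phi_m(x)x^j$ for $j<k$. In this basis, $\mathcal K_m$ has the coefficient matrix

$$W=W_0\oplus e^{-bm}\begin{pmatrix}0&\mathrm{Id}\\ \mathrm{Id}&0\end{pmatrix}.$$

For large $m$ its rank is $r+1$, so the core is almost surely invertible. Moreover,

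$$1/E_r(x_0,y_0)=c'^{\top}W^{-1}c.$$

Here $c$ is the coefficient vector of the function $P+\phi_mQ$ in this span that equals 1 at $x_0$ and vanishes on $\widehat X$. The vector $c'$ is defined likewise in $y$.

Choose $k$ so large that $r\ge l$ and, with probability above $1-2^{-l-1}$, the $k$-th largest points of $\widehat X$ and of $\widehat Y$ both lie in $(-\zeta,\zeta)$. Fix such a sample, with distinct points, and let $m\to\infty$. Implicit constants may now depend on the sample.

Let $\xi$ be the $k$-th largest point of $\widehat X$. The equations at the $k_0+k$ pivots not exceeding $\xi$ give

$$\|P\|=O(\phi_m(\xi)\|Q\|).$$

At the other $k$ nodes, including $x_0$, we have $\phi_m(\xi)/\phi_m(x_i)\to0$. The equations there give

$$\|Q\|=O(1/\phi_m(x_0))+o(\|Q\|).$$

Hence

$$\|Q\|=O\big(e^{-mg(1-\zeta)}\big),\qquad\|P\|=O\big(e^{m(g(\zeta)-g(1-\zeta))}\big),$$

and the same bounds hold for $P'$ and $Q'$. The matrix $W^{-1}$ has no block pairing $Q$ with $Q'$. Using $g(\zeta)<b$, we find

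$$|c'^{\top}W^{-1}c|\le\|W_0^{-1}\|\,\|P\|\|P'\|+e^{bm}\big(\|P\|\|Q'\|+\|Q\|\|P'\|\big)=O\big(e^{m(b+g(\zeta)-2g(1-\zeta))}\big).$$

This tends to zero, so $\mathcal K_m\in O_l$ for all large $m$. ∎
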